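# Noise Features Make Sparse Kernel Optimal Scoring Consistent without Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse kernel optimal scoring fits the class scores with a Gaussian kernel whose feature weights are learned from the same data. We prove that its bandwidth, ridge and sparsity parameters can all be fixed without looking at the labels, provided the data contain at least $\log^5 n$ independent features. These features may be pure noise. The global minimizer overfits the training sample, yet it is consistent, adapts to the unknown complexity of the problem, and tolerates exponentially many features. With a bounded number of features, the same estimator can be inconsistent. Appending random signs to the data gives a universally consistent classifier with nothing to tune. The main tool is a distribution-free error bound for interpolating kernel fits, whose leading constant is exactly one.

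## 1 Introduction

Kernel optimal scoring (KOS) performs kernel discriminant analysis by ridge regression on class scores. Lapanowski and Gaynanova (2019) add feature selection by learning an $\ell_1$-penalized weight for each feature. Their work leaves two questions open. First, their risk bounds concern a fixed kernel, so they do not cover learned weights. Second, the method has three tuning parameters. They choose two by cross-validation, and choose the ridge parameter $\gamma$ by a label-free rule called Stabilization, for which there is no guarantee.

The two questions interact. For a fixed kernel, Stabilization gives $\gamma=O_P(1/n)$. The usual estimation error, of order $1/(n\gamma)$, then does not vanish. If the weights are free, there is also an obvious way to overfit: large weights turn the kernel matrix into the identity.

This paper shows that the overfitting is real, and that noise features make it harmless. Small weights on many such features add a multiple of the identity to the kernel matrix. Minimizing over the weights therefore includes minimizing over an effective ridge parameter, and the training objective turns out to be a valid criterion for that choice.

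We prove four results:

1. For every bounded kernel and every distribution, the KOS objective bounds the test error, even at interpolation.
2. Sparse KOS satisfies an oracle inequality with no term $1/(n\gamma)$.
3. With a bounded number of features, the same estimator can be inconsistent.
4. One fixed choice of parameters gives universal consistency and adaptive rates.

### 1.1 Related Work

Learned feature weights were studied by Allen (2013) and Chen et al. (2017). Later guarantees concern the population objective (Ruan et al., 2025), or ridge parameters large enough for the empirical objective to track it (Jordan et al., 2021; Ruan et al., 2021). Zhu et al. (2025) analyze a reweighting scheme that draws fresh samples in each round. Here the weights and the function are fitted on one sample, and the training error can be zero.

Harmless overfitting is well studied for fixed features and fixed kernels (Bartlett et al., 2020; Liang and Rakhlin, 2020; Mei et al., 2021; Barzilai and Shamir, 2024). Irrelevant features are known to act as a ridge penalty (Kobak et al., 2020; Zhou et al., 2020), as does a narrow spike added to the kernel (Haas et al., 2023). In these results the scale of the implicit ridge is specified in advance. Lanckriet et al. (2004) learn the ridge by including the identity among candidate kernel matrices, which is the closest precedent for our mechanism. Interpolation in fixed dimension can be inconsistent for every bandwidth (Rakhlin and Zhai, 2019). Minimum $\ell_1$-norm interpolation, a linear analogue of learned weights, converges only logarithmically (Wang et al., 2022).

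Error bounds in terms of the norm and the training error go back at least to Srebro et al. (2010). Zhou et al. (2020) observed that they explain harmless overfitting only if the leading constant is one. That constant was obtained through Gaussian comparison inequalities (Koehler et al., 2021; Zhou et al., 2021, 2023). Theorem 1 obtains it without distributional assumptions, at the price of a constant factor on the excess error and a weaker metric. We are not aware of an earlier bound of this kind.

Our proofs use the sequential identity for ridge regression of Zhdanov and Kalnishkan (2013). Lemma 3 is a kernel analogue of the lower bounds on nonzero coefficients in Chen et al. (2010).

### 1.2 Notation

For a vector $v$, let $\|v\|_0$ be the number of nonzero entries and $\|v\|_1,\|v\|_2$ the usual norms. For a function $f$, let $f(X)=(f(x_1),\dots,f(x_n))^\top$. The entrywise product is $\circ$, and $\succeq$ is the positive semidefinite order. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. Throughout, $n\ge16$.

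## 2 Sparse Kernel Optimal Scoring

### 2.1 The Optimization Problem

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of a pair in $[-1,1]^p\times\{-1,1\}$. Define
$$f^*(x)=\mathbb E(y_1\mid x_1=x),\qquad \varepsilon_i=y_i-f^*(x_i),\qquad R_{\rm emp}(F)=\frac1n\|y-F(X)\|_2^2 .$$
Let $\mathcal H_w$, with norm $\|\cdot\|_w$, be the reproducing kernel Hilbert space (RKHS) of
$$k_w(x,x')=\exp\big(-\|w\circ(x-x')\|_2^2\big),$$
and let $\mathbf K_w$ be its kernel matrix. Sparse KOS solves
$$\underset{w\in[-n,n]^p,\ f\in\mathcal H_w,\ \beta\in[-1,1]}{\text{minimize}}\ \Big\{R_{\rm emp}(\beta+f)+\gamma\|f\|_w^2+\lambda\|w\|_1\Big\}.\tag{1}$$
Write $(\widehat w,\widehat f,\widehat\beta)$ for a global minimizer and $\widehat F=\widehat\beta+\widehat f$. When $\gamma=\lambda=0$, we minimize $\|f\|_w$ subject to $R_{\rm emp}(\beta+f)=0$, and set $\widehat F=0$ if no interpolant exists.

The optimal scores equal $(y_i-\bar y)/(1-\bar y^2)^{1/2}$, and centering the kernel matrix amounts to fitting an intercept. Hence, after rescaling $w$ and $\lambda$, (1) is the problem of Lapanowski and Gaynanova (2019) with bandwidth $\sigma=1/n$. We make two changes: the intercept is confined to $[-1,1]$, and their small numerical stabilizer is omitted. At this bandwidth the weights alone determine the length scales.

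### 2.2 Classification of a New Point

We classify by the sign of $\widehat F(x)$, that is, by the nearest score rather than the nearest projected centroid. Let ${\rm Err}(F)$ be the misclassification probability of ${\rm sign}(F)$. For a new point $x$, define
$$D(f)=\mathbb E_x\min\{|f(x)|,1\}.$$
The functional $D$ is subadditive, and
$${\rm Err}(F)-{\rm Err}(f^*)=\mathbb E_x\big[|f^*|\,\mathbf 1\{{\rm sign}F\ne{\rm sign}f^*\}\big]\le D(F-f^*).\tag{2}$$
Thus every bound on $D$ is a bound on the excess over the Bayes error.

## 3 Error Bounds for a Fixed Kernel

**Assumption 1.** The kernel $k$ is measurable, its RKHS $\mathcal H$ is separable, and $k(x,x)\le1$ for all $x$.

**Theorem 1.** *Under Assumption 1, fix $\beta\in\mathbb R$ and $u\ge1$. With probability at least $1-e^{-u}$, every $F=\beta+f$ with $f\in\mathcal H$ satisfies*
$$c\,D(F-f^*)^2\le\Big(\sqrt{R_{\rm emp}(F)}+\frac{\|f\|_{\mathcal H}}{\sqrt n}\Big)^2-R_{\rm emp}(f^*)+C\,\frac{u+\log n}{n}.$$

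The function $f^*$ need not belong to $\mathcal H$. In particular, any interpolant with $\|f\|_{\mathcal H}^2\le\|\varepsilon\|_2^2+o(n)$ is consistent.

**Remark 1.** The coefficient of $\|f\|_{\mathcal H}/\sqrt n$ cannot be lowered. If $f^*=0$ and the kernel matrix is the identity, the minimum-norm interpolant has norm $\sqrt n$ and $R_{\rm emp}(f^*)=1$. A smaller coefficient would make the right side negative for large $n$.

By the Cauchy–Schwarz inequality,
$$\Big(\sqrt{R_{\rm emp}(F)}+\frac{\|f\|_{\mathcal H}}{\sqrt n}\Big)^2\le\Big(1+\frac1{n\gamma}\Big)\big\{R_{\rm emp}(F)+\gamma\|f\|_{\mathcal H}^2\big\}.\tag{3}$$
So the KOS objective bounds the test error, up to a factor and a shift that do not depend on the kernel. This is why it can be used to compare kernels.

## 4 Error Bounds for Learned Weights

**Assumption 2.** Some $m$ of the features, with $\log^5n\le m\le n$, are mutually independent and have variances at least a constant $v_0>0$.

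The estimator does not know which features these are. Their relation to the label and to the other features is unrestricted. Let $z\in\mathbb R^m$ be their centered vector, and put
$$\varsigma=m^{-1}{\rm Var}\|z\|_2^2\le4,\qquad L=n^{30\log\log m/\log m}.$$
Then $L=n^{o(1)}$, and $L$ is polylogarithmic when $m$ is a power of $n$. For uniform random signs, $\varsigma=0$.

**Theorem 2.** *Under Assumption 2, let $\widehat F$ solve (1) with an arbitrary data-dependent ridge parameter $\widehat\gamma$. For every $v\in[-n/2,n/2]^p$ and $g\in\mathcal H_v$,*
$$\mathbb E\,D(\widehat F-f^*)^2\le C\Big\{\|g-f^*\|_{L^2}^2+L\,\frac{1+\|g\|_v}{\sqrt n}+\mathbb E\min(1,\widehat\gamma\|g\|_v^2)+\varsigma\frac{\log^2n}{m}+\Delta\Big\}$$
*in each of the following cases:*

*(a) $\widehat\gamma\ge1/n$ and $\lambda\ge C_0\log(np)/\sqrt n$, with $\Delta=\lambda(\|v\|_1+\sqrt{m\log n})$;*

*(b) $\widehat\gamma\ge0$ and $\lambda=0$, with $\Delta=p\log n/n$.*

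*Here $C_0$ is absolute and $C$ depends only on $v_0$.*

No term of the bound increases as the ridge parameter decreases. Case (b) includes exact interpolation.

The intuition is as follows. Spreading squared weights of total size proportional to $\nu$ over the $m$ features gives roughly $\mathbf K_w\approx e^{-\nu}\mathbf K_v+(1-e^{-\nu})I$. With $r=(1+n\gamma)e^\nu$, the right side of (3) then exceeds $R_{\rm emp}(g)$ by about $r\|g\|_v^2/n+1/r$. The best $r$ gives $\|g\|_v/\sqrt n$, however small $\gamma$ is.

The next theorem shows that the extra features cannot be dispensed with.

**Theorem 3.** *Fix $p\ge3$. Let $x$ be uniform on $[-1,1]^p$, with first coordinate $x^{(1)}$, and let $f^*(x)=a\,{\rm sign}(x^{(1)}+1/2)$. Take $\gamma=1/n$ and $0\le\lambda\le n^{-2/5}$. If $a>0$ is a sufficiently small constant depending on $p$, then*
$$\mathbb P\big\{{\rm Err}(\widehat F)-{\rm Err}(f^*)\ge a/8\big\}\to1 .$$

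In the same model with $p=\lceil\log^5n\rceil$, Theorem 2(a) gives consistency for the parameters in (4) below. The two models differ only in the number of irrelevant features.

## 5 Parameter Selection

### 5.1 A Fixed Choice

Theorem 2 suggests the values
$$\gamma=1/n,\qquad\lambda=C_0\log(np)/\sqrt n.\tag{4}$$
Assumption 2 can always be enforced by appending $m=\lceil\log^5n\rceil$ independent random signs to each training and test point.

**Corollary 1.** *Let $(\xi,y)$ have any distribution on $[-1,1]^{\mathbb N}\times\{-1,1\}$. Apply (1) and (4) to the first $p_n$ coordinates of $\xi$, with the signs appended. If $p_n\to\infty$ and $\log p_n=o(\sqrt n/\log^3n)$, then $\mathbb E\,{\rm Err}(\widehat F)$ converges to the Bayes error of $(\xi,y)$.*

Corollary 1 requires no sparsity, smoothness or independence. It includes every finite-dimensional problem, by padding with zeros.

**Corollary 2.** *Use (4) with the signs appended, and suppose $\log p\le n^{o(1)}$.*

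*(i) If $\|f^*\|_v\le\tau$ with $1\le\tau\le\sqrt n$ and $\|v\|_1\le n^{o(1)}$, the expected excess error is at most $n^{o(1)}(\tau^2/n)^{1/4}$.*

*(ii) If $f^*$ is a fixed $\alpha$-Hölder function of $s\ge2$ features, it is at most $n^{-\alpha/(4\alpha+s)+o(1)}$.*

*If no signs are appended but Assumption 2 holds with $m=\lceil n^{1/3}\rceil$, both bounds hold with an additional term $n^{-1/6+o(1)}$.*

**Remark 2.** The rate in (i) is minimax up to the factor $n^{o(1)}$, by a standard argument. Let $s$ features be uniform on $\{-1,1\}^s$, where $\tau\sqrt n\le2^s\le2\tau\sqrt n$, and give them weights $v_j^2=\frac14\log(2s)$. The kernel matrix of this cube has eigenvalues at least $(1-\frac1{2s})^s\ge\frac12$. Hence every function with values $\pm a$, where $a^2=\tau^22^{-s-1}$, has norm at most $\tau$. Since $n2^{-s}a^2\le1$, Assouad's lemma gives an excess error of at least $ca\asymp(\tau^2/n)^{1/4}$.

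### 5.2 Data-Driven Ridge Parameters

Theorem 2(b) covers any rule for $\widehat\gamma$, including generalized cross-validation, and needs only an upper bound on its value. Such a bound is available for Stabilization. That rule sets $\widehat\gamma=\widehat t/(1-\widehat t)$, where
$$0\le\widehat t\le\frac n{n-2}\,\frac{\sum_i\widetilde{\mathbf K}_{ii}^2}{\|\widetilde{\mathbf K}\|_F^2}$$
and $\widetilde{\mathbf K}$ is the centered matrix of an unweighted Gaussian kernel with bandwidth $\sigma_0$.

Suppose that $\sigma_0^2$ and the total sample variance of the features are both at least $cp$. Then $\widetilde{\mathbf K}_{ii}\le8p/\sigma_0^2$. Moreover, $\widetilde{\mathbf K}$ dominates the centered Gram matrix of the $p+1$ features $e^{-\|x\|_2^2/\sigma_0^2}(1,\sqrt2x/\sigma_0)$. That matrix has trace at least $cnp/\sigma_0^2$, because $x/\sigma_0$ is a Lipschitz function of these features. Its squared Frobenius norm is at least its squared trace divided by $p+1$, so $\widehat t\le Cp/n$.

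Under Assumption 2, Stabilization with $\lambda=0$ is therefore consistent for any fixed $f^*$ of a fixed set of features, as long as $p\log n=o(n)$.

## 6 Discussion

Sparse KOS needs no validation step when enough independent features are present, and such features can be added artificially.

The results have limits. Theorem 2 concerns a global minimizer, which alternating minimization is not guaranteed to find. Theorem 5 below does apply to the output of any algorithm. We prove accurate classification, not exact feature selection. The exponent in Corollary 2(ii) is smaller than the exponent $\alpha/(2\alpha+s)$ attainable by other methods in sparse nonparametric regression (Yang and Tokdar, 2015). Finally, the constants are not optimized, and $L$ is large at practical sample sizes.

## A Ridge Regression as Interpolation

Let $k$ satisfy Assumption 1 and have kernel matrix $\mathbf K$. For $\mu\in(0,1)$, define
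$$\psi_i=\big(\sqrt{1-\mu}\,k(x_i,\cdot),\ \sqrt\mu\,\mathbf e_i\big)\in\mathcal H\oplus\mathbb R^n,$$
where $\mathbf e_i$ is the $i$th coordinate vector. The Gram matrix of these vectors is $A_\mu=(1-\mu)\mathbf K+\mu I$.

For $U=(U^1,U^2)$, let $[U]=\sqrt{1-\mu}\,U^1\in\mathcal H$. Then $\|[U]\|_{\mathcal H}\le\|U\|$ and $\langle U,\psi_i\rangle=[U](x_i)+\sqrt\mu\,U^2_i$. On the event of Lemma 2 for a fixed function $\phi$, every $U$ therefore satisfies
$$D([U]-\phi)\le\frac1n\sum_{i=1}^n\min\{|\langle U,\psi_i\rangle-\phi(x_i)|,1\}+3\,\frac{\|U\|+\sqrt u}{\sqrt n}.\tag{5}$$

Given $b\in\mathbb R^n$, let $U_t$ be the element of least norm with $\langle U_t,\psi_i\rangle=b_i$ for $i\le t$, and let $U_0=0$. Let $\psi_t^\perp$ be the component of $\psi_t$ orthogonal to $\psi_1,\dots,\psi_{t-1}$, and let $c_t=\|\psi_t^\perp\|^2\in[\mu,1]$. Since $\langle U_{t-1},\psi_t\rangle=[U_{t-1}](x_t)$,
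$$U_t=U_{t-1}+c_t^{-1}\{b_t-[U_{t-1}](x_t)\}\psi_t^\perp .$$
The increments are orthogonal, which gives the identity of Zhdanov and Kalnishkan (2013):
$$\|U_t\|^2=\sum_{i\le t}\frac{\{b_i-[U_{i-1}](x_i)\}^2}{c_i},\qquad\|U_n\|^2=b^\top A_\mu^{-1}b.\tag{6}$$

For the weighted kernels, put $\rho=n\gamma$ and
$$J(w,\beta)=(1+\rho)(y-\beta\mathbf 1)^\top(\mathbf K_w+\rho I)^{-1}(y-\beta\mathbf 1).$$
For $\rho>0$, the minimum over $f$ of the first two terms of (1) is $\rho J(w,\beta)/\{n(1+\rho)\}$. For $\rho=0$, we read $J$ as the least squared norm of an interpolant.

## B Technical Proofs

Theorem 1 rests on Theorem 4. Theorem 2 combines Theorem 5, which extends Theorem 1 to learned weights, with Theorem 6 and Lemma 3.

### B.1 Proofs of the Main Results

**Proof of Theorem 1.** Replacing $y$ and $f^*$ by $y-\beta$ and $f^*-\beta$, we may take $\beta=0$.

*Step 1: an identity.* Fix $\mu\in(0,1)$ and set
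$$A=A_\mu,\qquad R=(A+I)^{-1},\qquad d=f^*(X),\qquad Q=2\varepsilon^\top R\varepsilon .$$
For $f\in\mathcal H$, let $U=(f/\sqrt{1-\mu},\ \{y-f(X)\}/\sqrt\mu)$. Then $[U]=f$ and $\langle U,\psi_i\rangle=y_i$.

Let $b=R(2\varepsilon+d)$ and $V=U-\sum_ib_i\psi_i$. Since $Ab=2\varepsilon+d-b$, we have $\langle V,\psi_i\rangle=b_i-\varepsilon_i$ and
$$\|V\|^2=\|U\|^2-2b^\top y+b^\top Ab=\|U\|^2-b^\top d-\|b\|_2^2 .$$
Substituting $\|b\|_2^2=\|b-\varepsilon\|_2^2+2b^\top\varepsilon-\|\varepsilon\|_2^2$ gives
$$\|U\|^2-\|\varepsilon\|_2^2=\|V\|^2+\|b-\varepsilon\|_2^2+d^\top Rd+4\varepsilon^\top Rd+2(Q-\|\varepsilon\|_2^2).\tag{7}$$
By Lemma 1 with $\eta=1/4$ and $R^2\preceq R$, the cross term satisfies $4\varepsilon^\top Rd\ge-\frac12d^\top Rd-16u$.

*Step 2: the three parts of the error.* Let $S=\sum_i(Rd)_i\psi_i$ and $N=\sum_i(2R\varepsilon)_i\psi_i$. Then
$$f-f^*=[V]+([S]-f^*)+[N].$$

For the first part, (5) with $\phi=0$ gives
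$$nD([V])^2\le C(\|V\|^2+\|b-\varepsilon\|_2^2+u).$$

For the second part, $\langle S,\psi_i\rangle-d_i=-(Rd)_i$ and $\|S\|^2+\|Rd\|_2^2=d^\top Rd$. So (5) with $\phi=f^*$ gives
$$nD([S]-f^*)^2\le C(d^\top Rd+u).$$

For the third part, let $\mu'=(1+\mu)/2$. Then $2R=A_{\mu'}^{-1}$, and $[N]$ is twice the function $f_\varepsilon$ of Theorem 4 at $\mu'$. Hence
$$cnD([N])^2\le Q-\|\varepsilon\|_2^2+Cu.$$

Combining these bounds with (7), with probability at least $1-Cne^{-u}$, every $f\in\mathcal H$ satisfies
$$cnD(f-f^*)^2\le\frac{\|f\|_{\mathcal H}^2}{1-\mu}+\frac{\|y-f(X)\|_2^2}{\mu}-\|\varepsilon\|_2^2+Cu.\tag{8}$$

*Step 3: the choice of $\mu$.* Take a union bound over $\mu=j/(n+2)$, $j=1,\dots,n+1$. Let $T=\|y-f(X)\|_2+\|f\|_{\mathcal H}$.

If $T^2\ge5n$, the theorem is trivial, because $\|\varepsilon\|_2^2\le4n$ and $D\le1$. Otherwise let $\mu^*=\|y-f(X)\|_2/T$, with $0/0=0$, and take $j=\lfloor n\mu^*\rfloor+1$. Then $\mu\ge\frac n{n+2}\mu^*$ and $1-\mu\ge\frac n{n+2}(1-\mu^*)$. The first two terms on the right of (8) thus sum to at most $(1+2/n)T^2\le T^2+10$.

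Replacing $u$ by $u+C\log n$ completes the proof. ∎

**Proof of Theorem 2.** Let $\tau=1+\|g\|_v$ and $\rho=n\widehat\gamma$. The bound is trivial if $L\tau>\sqrt n/2$ or if $n$ is bounded. Otherwise, work on the events of Theorems 5 and 6, and let $w$ be the weight vector supplied by Theorem 6.

By Theorem 5 and (3), or directly when $\rho=0$,
$$cnD(\widehat F-f^*)^2\le J(\widehat w,\widehat\beta)-\|\varepsilon\|_2^2+C_1(\|\widehat w\|_0+1)\log(np).\tag{9}$$

In case (b), $J(\widehat w,\widehat\beta)\le J(w,0)$ and $\|\widehat w\|_0\le p$. We may assume $p\le n$, since otherwise $\Delta\ge1$.

In case (a), take $C_0=\max(2C_1,115)$. Lemma 3 gives
$$C_1\|\widehat w\|_0\log(np)\le2C_1\sqrt n\log(np)\|\widehat w\|_1\le n\lambda\|\widehat w\|_1 .$$
Optimality in (1), together with $1\le(1+\rho)/\rho\le2$, gives
$$J(\widehat w,\widehat\beta)+n\lambda\|\widehat w\|_1\le J(w,0)+2n\lambda\|w\|_1 .$$

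In both cases, (9) and Theorem 6 yield
$$D(\widehat F-f^*)^2\le C\{Z/n+\widehat\gamma\|g\|_v^2+L\tau/\sqrt n+\Delta\}.$$
Since $D\le1$, we may truncate the second term at one. Finally,
$$\mathbb EZ/n\le\|g-f^*\|_{L^2}^2+\varsigma\log^2n/(v_0^2m),$$
and the two events fail with probability at most $3/n$. ∎

**Proof of Theorem 3.** Constants here may depend on $p$ but not on $a\le1/2$. All bounds hold with probability tending to one. Note that $\rho=1$ and $\|\varepsilon\|_2^2=(1-a^2)n+o(n)$.

*Step 1: the value of the objective.* Put weight $n^{0.35}$ on the first three features and zero on the rest, so that $\lambda\|w\|_1\to0$. The matrix $B=\mathbf K_w-I$ has nonnegative entries, and its row sums have first and second moments $O(n^{-0.05})$.

Let $b=y-(a/2)\mathbf 1$. The trial function $\frac12\sum_ib_ik_w(x_i,\cdot)$ gives
$$J(w,a/2)\le\|b\|_2^2-\tfrac12b^\top Bb+\tfrac12\|Bb\|_2^2=(1-a^2/4)n+o(n).$$

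From now on, let $(w,\beta)$ be $(\widehat w,\widehat\beta)$ rounded as in the proof of Theorem 5. Rounding increases $J$ by at most $o(n)$, so
$$J(w,\beta)-\|\varepsilon\|_2^2\le\tfrac34a^2n+o(n).$$
There are polynomially many rounded pairs, and the exponential inequalities below hold for all of them by a union bound.

Apply (6) with $\mu=1/2$ and responses $y-\beta\mathbf 1$, and put $e_t=f^*(x_t)-\beta-[U_{t-1}](x_t)$. Then $J(w,\beta)=\sum_t(\varepsilon_t+e_t)^2/c_t$. Lemma 1 with $\eta=n^{-1/2}$ controls the cross term and gives
$$\sum_t\varepsilon_t^2(c_t^{-1}-1)+\{1-o(1)\}\sum_te_t^2\le\tfrac34a^2n+o(n).\tag{10}$$

*Step 2: the kernel is narrow.* Split coordinate $j$ into $\max(1,\lceil|w_j|\rceil)$ equal intervals, giving $\Omega$ cells in total. Within a cell, $k_w\ge e^{-4p}$. Hence $c_t\le1-e^{-8p}/4$ whenever $x_t$ falls in a cell that is already occupied.

The expected number of such $t$ is $\sum_t\{1-(1-1/\Omega)^{t-1}\}\ge cn\min(1,n/\Omega)$. By McDiarmid's inequality, the actual number is within $o(n)$ of its mean. Since $\varepsilon_t^2\ge1/4$, (10) forces $n/\Omega\le Ca^2$ for small $a$.

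Each $[U_t]$ has the form $\sum_i\alpha_ik_w(x_i,\cdot)$ with $\|\alpha\|_1\le\sqrt n\|\alpha\|_2\le2n$. Also $\mathbb E_xk_w(x_i,x)\le C/\Omega$. So each $[U_t]$ has $L^1$ norm at most $Ca^2$. The same argument with $\widehat w$ in place of $w$ bounds the $L^1$ norm of $\widehat f$ by $Ca^2$.

*Step 3: the classifier is nearly constant.* By Azuma's inequality and (10),
$$D(f^*-\beta)\le\frac1n\sum_t|e_t|+Ca^2+o(1)\le0.87a+Ca^2+o(1).$$
On the other hand, $D(f^*-\beta)\ge0.95a$ whenever $\beta\le a/10$. For small $a$ we conclude that $\widehat\beta\ge a/11$.

By Markov's inequality, $\widehat F>0$ outside a set of probability $Ca$. Since $f^*=-a$ with probability $1/4$, the excess error in (2) is at least $a(1/4-Ca)\ge a/8$. ∎

**Proof of Corollary 1.** Let $f^\infty=\mathbb E(y\mid\xi)$. Martingale convergence gives $f^*\to f^\infty$ in $L^2$ as $p_n\to\infty$. A Gaussian RKHS is dense in $L^2$ of any distribution on a cube. Hence $f^\infty$ can be approximated arbitrarily well by a fixed $g\in\mathcal H_v$, where $v$ has finitely many nonzero entries. For this $g$, every term in Theorem 2(a) except the first tends to zero. The result follows from (2). ∎

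**Proof of Corollary 2.** Part (i) is Theorem 2(a) with $g=f^*$, followed by (2) and Jensen's inequality.

For (ii), we use Lemma 4.3 of van der Vaart and van Zanten (2009). Let $v$ equal $a$ on the $s$ relevant features and zero elsewhere. The lemma states that, for all large $a$, there is $g\in\mathcal H_v$ with $\|g-f^*\|_\infty\le Ca^{-\alpha}$ and $\|g\|_v^2\le Ca^s$, where $C$ depends on $f^*$. Take $a=n^{1/(4\alpha+s)}$, and note that $a\le a^{s/2}$.

For $m=\lceil n^{1/3}\rceil$, the two terms $\varsigma\log^2n/m$ and $\lambda\sqrt{m\log n}$ are at most $n^{-1/3+o(1)}$. ∎

### B.2 Supplementary Theorems

**Theorem 4.** *Under Assumption 1, fix $\mu\in[1/2,1)$ and $u\ge1$. Let*
$$f_\varepsilon=(1-\mu)\sum_i(A_\mu^{-1}\varepsilon)_i\,k(x_i,\cdot),\qquad Q=\varepsilon^\top A_\mu^{-1}\varepsilon .$$
*With probability at least $1-Cne^{-u}$,*
$$cnD(f_\varepsilon)^2\le Q-\|\varepsilon\|_2^2+8u.$$

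**Theorem 5.** *There is an absolute constant $C_1$ such that, with probability at least $1-1/n$, every $(w,f,\beta)$ feasible in (1) satisfies, with $F=\beta+f$,*
$$cnD(F-f^*)^2\le\big(\|y-F(X)\|_2+\|f\|_w\big)^2-\|\varepsilon\|_2^2+C_1(\|w\|_0+1)\log(np).$$

**Theorem 6.** *Under Assumption 2, let $v$ and $g$ be as in Theorem 2. Put $\tau=1+\|g\|_v$, $M=\mathbb E\|z\|_2^2$ and*
$$Z=\sum_{i=1}^n\Big\{(g-f^*)^2(x_i)+\big(\|z_i\|_2^2/M-1\big)^2\log^2n\Big\}.$$
*Suppose that $L\tau\le\sqrt n/2$ and that $n$ is large in terms of $v_0$. With probability at least $1-2/n$, for every $\rho\ge0$ there is $w\in[-n,n]^p$ with*
$$\|w\|_1\le\|v\|_1+C\sqrt{m\log n},\qquad J(w,0)-\|\varepsilon\|_2^2\le C\big(Z+\rho\|g\|_v^2+L\tau\sqrt n\big).$$
*The constant $C$ depends only on $v_0$.*

### B.3 Proofs of Supplementary Theorems

**Proof of Theorem 4.** The idea is to write the full fit as a fit on an initial segment of the data, plus a fit on the remaining segment, plus a term of small norm. The proof uses $O(n)$ events, each of which fails with probability at most $e^{-u}$.

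Take $b=\varepsilon$ in Appendix A and write $U=U_n$. Then $[U]=f_\varepsilon$ and $\|U\|^2=Q$. Let $U_t'$ be the least-norm interpolant of $\varepsilon$ on $I_t=\{t+1,\dots,n\}$. The vectors $U_t$ and $U'_t$ are the projections of $U$ on the spans of $\{\psi_i\}_{i\le t}$ and $\{\psi_i\}_{i>t}$.

*Step 1: a good splitting point.* Let $e_i=[U_{i-1}](x_i)$. By (6), $c_i\le1$ and Lemma 1 with $\eta=1/2$, for every $t$,
$$\|U_t\|^2\ge\sum_{i\le t}(\varepsilon_i-e_i)^2\ge\sum_{i\le t}\varepsilon_i^2+\frac12\sum_{i\le t}e_i^2-4u.$$
The same bound holds for the data in reverse order. With $G=Q-\|\varepsilon\|_2^2+8u$, it follows that
$$G\ge4u,\qquad\sum_ie_i^2\le2G,\qquad Q-\|U_t\|^2-\|U_t'\|^2\le G\quad\text{for all }t.$$

The function $[U_{i-1}]$ depends only on the first $i-1$ observations. By Azuma's inequality,
$$\sum_{i=1}^nD([U_{i-1}])\le\sum_{i=1}^n\min(|e_i|,1)+\sqrt{nu}\le C\sqrt{nG}.$$
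Likewise $\sum_{i=1}^nD([U_i'])\le C\sqrt{nG}$. Hence some $t\in\{1,\dots,n-1\}$ satisfies
$$D([U_t])+D([U_t'])\le C\sqrt{G/n}.\tag{11}$$
The remaining probability bounds are imposed for all $t$ simultaneously.

*Step 2: the remainder has small norm.* Let $V=U-U_t-U_t'$. By the projection property,
$$\|V\|^2=Q-\|U_t\|^2-\|U_t'\|^2+2\langle U_t,U_t'\rangle\le G+2\langle U_t,U_t'\rangle .$$
Let $A'\succeq I/2$ be the Gram matrix of $\{\psi_i\}_{i\in I_t}$, and let $P$ be the projection on their span. Put $h=(A')^{-1}(\langle U_t,\psi_i\rangle)_{i\in I_t}$. Then $\langle U_t,U_t'\rangle=h^\top\varepsilon_{I_t}$, and $h$ depends only on $X$ and $\varepsilon_1,\dots,\varepsilon_t$.

Since $PV=-PU_t$,
$$\|h\|_2^2\le2h^\top A'h=2\|PU_t\|^2\le2\|V\|^2 .$$
Lemma 1 with $\eta=1/4$ now gives $2\langle U_t,U_t'\rangle\le\frac12\|V\|^2+8u$. Therefore $\|V\|^2\le2G+16u\le6G$.

*Step 3: the remainder is small at new points.* We have $\langle V,\psi_i\rangle=-[U_t'](x_i)$ for $i\le t$, and $\langle V,\psi_i\rangle=-[U_t](x_i)$ for $i>t$. In both cases the function is evaluated at points independent of it. By Hoeffding's inequality,
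$$\frac1n\sum_i\min(|\langle V,\psi_i\rangle|,1)\le D([U_t])+D([U_t'])+2\sqrt{u/n}.$$
Together with (5), (11) and Step 2, this gives $D([V])\le C\sqrt{G/n}$.

Since $f_\varepsilon=[U_t]+[U_t']+[V]$, subadditivity completes the proof. ∎

**Proof of Theorem 5.** Let $T=\|y-F(X)\|_2+\|f\|_w$. As before, we may assume $T^2\le5n$.

Write $f(x)=h(w\circ x)$, where $h$ lies in the unweighted Gaussian RKHS on $\mathbb R^p$ and has norm $\|f\|_w$. The function $h$ is $\sqrt2\|f\|_w$-Lipschitz. Round $\beta$ and the entries of $w$ toward zero to multiples of $1/(pn^2)$, obtaining $(w',\beta')$. Let $f'(x)=h(w'\circ x)$ and $F'=\beta'+f'$. Then
$$\|w'\|_0\le\|w\|_0,\qquad\|f'\|_{w'}\le\|f\|_w,\qquad\|F-F'\|_\infty\le Cn^{-3/2}.$$
Passing from $F$ to $F'$ therefore increases $T^2$ by at most a constant, and changes $nD(F-f^*)^2$ by at most a constant.

At most $p^s(3pn^3)^{s+1}$ rounded pairs have $\|w'\|_0=s$. Apply Theorem 1 to each of them with $u=C(s+1)\log(np)$, and take a union bound. ∎

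**Proof of Theorem 6.** For an integer $0\le\nu\le\log n$, let $\theta=\nu/(2M)$. Let $w_j^2=v_j^2+\theta$ on the $m$ features of Assumption 2, and $w_j=v_j$ elsewhere. Since $M\ge v_0m$, the vector $w$ is feasible and has the stated $\ell_1$ norm. Moreover,
$$k_w=k_v\sum_{l\ge0}\kappa_l,\qquad\kappa_l(z,z')=e^{-\theta\|z\|_2^2-\theta\|z'\|_2^2}\,\frac{(2\theta\langle z,z'\rangle)^l}{l!},$$
and each $\kappa_l$ is positive semidefinite.

*Step 1: the high-order terms form a ridge.* By Hoeffding's inequality, with probability at least $1-1/n$, all $i,i'$ and $\nu$ satisfy
$$\big|2\theta\langle z_i,z_{i'}\rangle-\nu\mathbf 1\{i=i'\}\big|\le C\log n\,\sqrt{\log n/m}\le m^{-1/6}.$$
The last inequality uses $m\ge\log^5n$ and that $n$ is large.

Let $q=\lceil12\log n/\log m\rceil$, and let $B$ be the kernel matrix of $\sum_{l>q}\kappa_l$. Its off-diagonal entries are at most $m^{-q/6}\le n^{-2}$ in absolute value. With $\nu_i=2\theta\|z_i\|_2^2\in[\nu-1,\nu+1]$, its diagonal entries satisfy
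$$1-B_{ii}=e^{-\nu_i}\sum_{l\le q}\frac{\nu_i^l}{l!}\le e^{1-\nu}(\log m)^qe^{\nu_i/\log m}\le e^{1-\nu}(e\log m)^q .$$
Since $4(e\log m)^q\le L$, Gershgorin's theorem gives $B\succeq(1-Le^{-\nu})I$.

Let $\mathbf K^0$ be the kernel matrix of $k_v\kappa_0$. The Schur product theorem and the unit diagonal of $\mathbf K_v$ give
$$\mathbf K_w\succeq\mathbf K^0+(1-Le^{-\nu})I.\tag{12}$$

*Step 2: the zeroth-order term carries the signal.* The function $g_\nu=g\cdot e^{\nu/2-\theta\|z\|_2^2}$ has squared norm at most $e^\nu\|g\|_v^2$ in the RKHS of $k_v\kappa_0$. Since $|f^*|\le1$ and $|\nu-\nu_i|\le1$,
$$|g_\nu-f^*|(x_i)\le2|g-f^*|(x_i)+|\nu-\nu_i| .$$
Apply Lemma 1 with $\eta=1$ and take a union bound over $\nu$. With probability at least $1-1/n$,
$$\|y-g_\nu(X)\|_2^2\le\|\varepsilon\|_2^2+C(Z+\log n).\tag{13}$$

*Step 3: the choice of $\nu$.* Let $\nu$ be the smallest nonnegative integer with $(1+\rho)e^\nu\ge\sqrt n/\tau$. Then $\nu\le\log n$, and
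$$\delta:=\frac{Le^{-\nu}}{1+\rho}\le\frac{L\tau}{\sqrt n}\le\frac12,\qquad(1+\rho)e^\nu\|g\|_v^2\le\rho\|g\|_v^2+4\tau\sqrt n .$$
By (12) and the variational form of ridge regression,
$$J(w,0)\le(1+\rho)\,y^\top\{\mathbf K^0+(1+\rho)(1-\delta)I\}^{-1}y\le(1+\rho)e^\nu\|g\|_v^2+\frac{\|y-g_\nu(X)\|_2^2}{1-\delta}.$$
The claim follows from (13), $(1-\delta)^{-1}\le1+2\delta$ and $\|\varepsilon\|_2^2\le4n$. ∎

## C Supplementary Lemmas

**Lemma 1.** *Let each $e_t$ be a function of $X$ and $\varepsilon_1,\dots,\varepsilon_{t-1}$. For $\eta,u>0$, with probability at least $1-e^{-u}$,*
$$\sum_te_t\varepsilon_t\le\frac\eta2\sum_te_t^2+\frac u\eta .$$

**Proof.** Given $X$, the $\varepsilon_t$ are independent and centered, and each lies in an interval of length two. By Hoeffding's lemma, $\exp(\eta\sum_te_t\varepsilon_t-\frac12\eta^2\sum_te_t^2)$ has mean at most one. Apply Markov's inequality. ∎

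**Lemma 2.** *Under Assumption 1, fix a measurable function $\phi$ and $u\ge1$. With probability at least $1-ne^{-u}$, every $f\in\mathcal H$ satisfies*
$$D(f-\phi)\le\frac1n\sum_i\min\{|f-\phi|(x_i),1\}+\frac{2\|f\|_{\mathcal H}+3\sqrt u}{\sqrt n}.$$

**Proof.** The ball of radius $r$ in $\mathcal H$ has Rademacher complexity at most $r/\sqrt n$. The maps $t\mapsto\min\{|t-\phi(x_i)|,1\}$ are 1-Lipschitz with values in $[0,1]$. Symmetrization, contraction and McDiarmid's inequality bound the deviation on that ball by $(2r+\sqrt u)/\sqrt n$, with probability at least $1-e^{-u}$. Take a union bound over $r=1,\dots,\lceil\sqrt n\rceil$. For larger norms the claim is trivial. ∎

**Lemma 3.** *If $\gamma\ge1/n$ and $\lambda>114/\sqrt n$, every nonzero weight of a global minimizer of (1) exceeds $1/(2\sqrt n)$ in absolute value. In particular, $\|\widehat w\|_0\le2\sqrt n\|\widehat w\|_1$.*

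**Proof.** Let $(w,f,\beta)$ be a minimizer. Multiply the objective by $n$, and put $\rho=n\gamma\ge1$, $\Lambda=n\lambda$ and $r=y-\beta\mathbf 1-f(X)$. Comparison with the zero solution gives $\|r\|_2^2+\rho\|f\|_w^2\le n$. Hence $\|f(X)\|_2\le3\sqrt n$.

Suppose that $\theta=w_j^2\in(0,1/(4n)]$. Let $\zeta$ denote feature $j$, and let $w^\circ$ be $w$ with its $j$th entry set to zero. Expanding the $j$th factor of the kernel, we can write
$$f=e^{-\theta\zeta^2}\sum_{l\ge0}\frac{(2\theta)^{l/2}\zeta^l}{\sqrt{l!}}f_l,\qquad\|f\|_w^2=\sum_{l\ge0}\|f_l\|_{w^\circ}^2 .$$
Let $N=\sum_{l\ge1}\|f_l\|_{w^\circ}^2\le n$.

*Increasing the weight.* For $s>1$, replace $w_j$ by $sw_j$ and $f_l$ by $s^{-l}f_l$. The function becomes $e^{-(s^2-1)\theta\zeta^2}f$, and its squared norm drops by at least $(1-s^{-2})N$. The objective cannot decrease, so differentiating at $s=1$ gives
$$2\rho N\le\Lambda|w_j|+4\theta\sum_ir_i\zeta_i^2f(x_i)\le\Lambda|w_j|+12n\theta.\tag{14}$$

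*Deleting the weight.* Let $\widetilde f=e^{-\theta\zeta^2}f_0$. By the Cauchy–Schwarz inequality, $|f-\widetilde f|^2\le2\theta N$ pointwise, so $\|(f-\widetilde f)(X)\|_2^2\le N/2$.

For fixed $w$ and $\beta$, the objective is quadratic in $(f_l)_{l\ge0}$ and is at its minimum. Setting $f_l=0$ for $l\ge1$ therefore raises it by exactly
$$\rho N+\|(f-\widetilde f)(X)\|_2^2\le\tfrac32\rho N .$$
The new residual vector has norm at most $2\sqrt n$, and $\|\widetilde f(X)\|_2\le4\sqrt n$.

Now replace $\widetilde f$ by $f_0\in\mathcal H_{w^\circ}$. The fitted values move by at most $8\theta\sqrt n$ in Euclidean norm, so the squared loss rises by at most $48n\theta$. The penalty falls by $\Lambda|w_j|$. By optimality and (14),
$$\Lambda|w_j|\le\tfrac32\rho N+48n\theta\le\tfrac34\Lambda|w_j|+57n\theta .$$
Thus $\Lambda\le228n|w_j|\le114\sqrt n$, which contradicts $\lambda>114/\sqrt n$. ∎
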